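# Amplifiers and relays: the cost of sending a bit through an active medium with long-range coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells amplify and relay their signals, and electrical signals travel through a long-range coupling. We bound the entropy that must be produced to deliver one bit over a distance $r$ in a time $\tau$ when every point of the medium may hold a nonlinear, driven machine. The medium is any finite Markov jump system whose reactions involve a bounded number of sites. If the total rate coupling a site to sites beyond distance $\ell$ is $O(\ell^{-s})$, the cost in $k_BT$ at fixed error probability is at least of order $r^s/\tau^2$ for $s<3$, $r(r/\tau)^{2/(s-2)}$ for $3<s<4$, and $r^2/\tau$ for $s>4$. On a two-dimensional lattice with clock-controlled power-law couplings, these bounds are attained up to a factor $r^{o(1)}$ whenever they exceed one, for every latency exponent above that of the light cone. They are attained by a single stage of amplification, by widely spaced relays, and by neighbor-to-neighbor copying, respectively. Under a regularity assumption, the lower bound also holds for linear charge fields with nonlinear gated currents of bounded conductance.

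## I. Background

Landauer argued that communication has no unavoidable energetic cost if it may be done slowly [1]. Cells, however, have deadlines. Bryant and Machta [2] computed the cost of a bit at a given distance and frequency for electrical, diffusive and acoustic channels, and arranged the answers in a phase diagram. In their calculation a weak signal crosses a passive, linear medium. As they point out, this leaves out relays and excitable media, on which long-distance biological signaling relies.

Their electrical channel makes this gap particularly hard to fill. Charge leaves one patch of membrane and reaches another through the surrounding conductor, so patches are coupled at every distance. Amplification then has a second use besides restoring a faded signal: many copies of a bit can attempt the same improbable long jump at once. A lower bound must account for every mixture of copying, jumping and relaying, and for every collective encoding.

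Earlier results address parts of the problem. Grover's information-friction model postulates a cost proportional to distance [3]. Thermodynamic bounds are known for channels described without reference to distance [4,5], and for the precision of a traveling reaction-diffusion wave [6]. Thermodynamic speed limits price a change of probability distribution [7–9], but they involve the total activity of the system or subsystem and weaken as it grows. Lieb–Robinson bounds [10] and first-passage percolation [11] give the shortest possible latency in a long-range medium, but assign no cost to longer latencies.

## II. Overview of Work

We prove a lower bound on dissipation that depends only on the distance, the latency, and the decay of reaction rates with distance (Theorem 1). It assumes neither weak signals nor a background in equilibrium. For power-law couplings we construct media that attain its exponents (Theorem 2). The resulting phase diagram has transitions at $s=3$ and $s=4$, which to our knowledge are new. We then extend the bound to continuous charge fields and to long messages (Theorems 3 and 4).

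A light-cone argument follows, backward in time, the growing set of sites that can influence the receiver [13]. Our main observation is that this growth may be slowed at any reaction, at a price proportional to the entropy which that reaction produces. We design a random growth that rarely reaches the sender and charges every reaction a small average price.

Several ingredients come from earlier work. Inequality (9) is the one underlying thermodynamic speed limits [7]. Averaging information over random sets of sites is familiar from coding theory [14]. The construction combines slow reversible copying [15] with the recursive use of many copies to strengthen a long-range coupling, an idea used for fast quantum state transfer [12].

## III. Energetic cost of sending a bit through an active medium

A medium is a finite set of sites in a metric space, with distinct sites at least one unit apart. Each site has finitely many states, with no limit on their number. We write $\eta$ for the configuration and $\eta_A$ for its restriction to a set $A$.

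The configuration evolves through finitely many reactions $e$. Each has a support $S_e$ of at most $k$ sites. Its rates $w_e(t;\eta,\eta')$ depend on and change only the states in $S_e$. They may vary measurably with time, subject to a cap $\sum_{\eta'}w_e(t;\eta,\eta')\le J_e$. For $x\ne y$ put $J_{xy}=\sum_{e:\,x,y\in S_e}J_e$. The range of the coupling is described by any function $\Lambda$ such that
$$
\sum_{y:\,|x-y|\ge \ell}J_{xy}\le\Lambda(\ell)\quad\text{for all }x\text{ and }\ell\ge1,\qquad \gamma\equiv\Lambda(1)>0. \tag{1}
$$
Reactions within a single site may be arbitrarily fast.

The sender is a site $o$. Part of its state is a uniform bit $M=\pm1$, which no reaction alters. At time zero the joint state of the other sites is independent of $M$ and otherwise arbitrary, so it may contain stored fuel and shared randomness. At time $\tau$ the receiver guesses $M$ from the states of all sites at distance at least $r\ge1$ from $o$. Any memory that the receiver uses is part of the medium.

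Let $p_t$ be the law of $\eta$. Write $K_e(\eta,\eta')=p_t(\eta)w_e(t;\eta,\eta')$ for the flux and $\tilde K_e(\eta,\eta')=K_e(\eta',\eta)$ for its reverse. The entropy production is
$$
\sigma_e=\frac12\sum_{\eta,\eta'}(K_e-\tilde K_e)\ln\frac{K_e}{\tilde K_e},\qquad \Sigma=\int_0^\tau\sum_e\sigma_e\,dt. \tag{2}
$$
Under local detailed balance, for variables even under time reversal, $k_BT\,\Sigma$ is the dissipated free energy [16].

For $\ell=1,2,4,\dots$ with $\ell\le r$, define
$$
\tau_\ell=\frac{\tau\ell}{r},\qquad a_\ell=\frac1{\tau_\ell\sqrt{\gamma\Lambda(\ell)}},\qquad 
\mathcal C_\ell=\frac r\ell\max(a_\ell,a_\ell^2),\qquad \frac1{\mathcal C}=\sum_\ell\frac1{\mathcal C_\ell}. \tag{3}
$$
A scale with $\Lambda(\ell)=0$ contributes nothing to the sum.

To interpret (3), picture $r/\ell$ relays, each given a time $\tau_\ell$. A relay needs about $1/(\Lambda(\ell)\tau_\ell)$ copies of the bit for one to jump in time. Each slowly made copy costs about $1/(\gamma\tau_\ell)$, and the product is $a_\ell^2$. The scales then combine like resistors in parallel.

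**Theorem 1 (cost of a bit).** *In any medium satisfying (1), if the receiver errs with probability at most $\varepsilon<1/2$, then*
$$
\Sigma\ge c_k(1-2\varepsilon)^6\,\mathcal C, \tag{4}
$$
*where $c_k>0$ depends only on $k$.*

The proof is in section VII.

## IV. Application to Power-Law Coupling

### 4.1 Electrical and diffusive kernels

In [2], a charge mode of wavevector $\mathbf k$ on a membrane relaxes at rate $\alpha|\mathbf k|/c$, where $\alpha$ is the bulk conductivity and $c$ the capacitance per area. In real space this is exchange of charge with kernel $\alpha/(2\pi c|x-y|^3)$. Dividing the membrane into patches therefore gives $\Lambda(\ell)\propto1/\ell$. Diffusion couples only neighboring sites. We cover both by taking $\Lambda(\ell)=\gamma\ell^{-s}$.

### 4.2 Calculating the lower bound

With $\nu=r/(\gamma\tau)$, eq. (3) becomes
$$
\frac1{\mathcal C_\ell}=\frac1r\min\left(\frac{\ell^{2-s/2}}{\nu},\ \frac{\ell^{3-s}}{\nu^2}\right).
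$$
For $s<3$ we sum the second entry, and the largest scale dominates. For $s>4$ we sum the first, and the smallest scale dominates. For $3<s<4$ the terms decay geometrically on both sides of $\ell_*=\nu^{-2/(s-2)}$, where their value would be $\ell_*/r$. Up to constants depending on $k,s,\varepsilon$, Theorem 1 gives
$$
\Sigma\ \gtrsim\ 
\begin{cases}
r^s/(\gamma\tau)^2, & 0<s<3,\\[2pt]
r\,\big(r/(\gamma\tau)\big)^{2/(s-2)}, & 3<s<4,\\[2pt]
r^2/(\gamma\tau), & s>4.
\end{cases} \tag{5}
$$
At $s=3$ and $s=4$ the adjacent expressions agree, and the bound holds after division by $1+\ln r$.

### 4.3 Optimal cost

Consider media on finite subsets of $\mathbb Z^d$, with the maximum norm, reactions on at most two sites, and $J_{xy}\le|x-y|^{-d-s}$. They satisfy (1) with $\Lambda(\ell)=\gamma\ell^{-s}$, where $\gamma$ depends only on $d$ and $s$. Let $\Sigma^*(r,\tau)$ be the infimum of $\Sigma$ over those that deliver the bit from the origin to the single site $(r,0,\dots,0)$ with error at most $1/4$.

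**Theorem 2 (exact exponents).** *Let $d\ge2$ and $s>0$. Put $z_*=\max(0,s-d)$ if $s\le3$, and $z_*=1$ if $s>3$. For every $z>z_*$,*
$$
\lim_{r\to\infty}\frac{\ln[1+\Sigma^*(r,r^z)]}{\ln r}=\max(0,\kappa),\qquad
\kappa=\begin{cases}
s-2z, & s\le3,\\[2pt]
\dfrac{s-2z}{s-2}, & 3\le s\le4,\\[6pt]
2-z, & s\ge4.
\end{cases} \tag{6}
$$

The lower bound is (5), and the construction is in appendix A.

In two dimensions, $z_*$ is the exponent of the light cone. Lemma 2 below, with no slowing, bounds the information at the receiving site by the probability that first-passage percolation with rates $|x-y|^{-d-s}$ joins it to the sender within time $\tau$. For $s>d$ that passage time is at least $r^{\min(1,s-d)-o(1)}$ with probability tending to one [11]. Thus for $d=2$ and $0<z<z_*$, no amount of dissipation delivers the bit at large $r$.

## V. Results

### 5.1 Phase diagram

Table I lists the three regimes of Theorem 2.

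| Coupling | Cost | Strategy that attains it |
|---|---|---|
| $s<3$, including the electrical kernel | $r^s/\tau^2$ | Make about $r^s/\tau$ copies and jump a distance of order $r$ |
| $3<s<4$ | $r(r/\tau)^{2/(s-2)}$ | Amplifying relays spaced $(\tau/r)^{2/(s-2)}$ apart |
| $s>4$ | $r^2/\tau$ | Copy from neighbor to neighbor |

*Table I. Optimal cost in $k_BT$, up to a factor $r^{o(1)}$, under the hypotheses of Theorem 2 and when the cost exceeds one.*

A passive signal spreads over a distance $r$ in a time $r^{\min(2,s)}$, which sets the electrical and diffusive exclusion zones of [2]. By (6), the cost in an optimal active medium begins to grow as a power of $r$ only at latencies below $r^{\min(2,s/2)}$. For diffusion, relays leave the edge of the exclusion zone where it was, and soften the exponential cost beyond it to a quadratic one. For couplings with the electrical decay, the edge moves from $r\sim\tau$ to $r\sim\tau^2$.

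The middle regime escapes the usual tests for long-range behavior. For $d=2$ and $3<s<4$, a particle diffuses normally and the light cone is linear. Nevertheless, rare long jumps change the power law of the cost, and the optimum is attained by saltatory transmission between widely spaced amplifiers.

### 5.2 Excitable membranes

The fields in [2] are continuous and unbounded, so they need a separate statement. Let site $x$ carry a real charge $\lambda_x$ and a finite gating state $\xi_x$, in units where $k_BT$ and the capacitance are one. Charge moves through conductors $e$, each with a direction $\partial_e$, a conductance $G_e$ and a mean current $f_e$:

- A bulk conductor has $\partial_e=\partial_{\lambda_x}-\partial_{\lambda_y}$, $G_e=J_{xy}$ and $f_e=J_{xy}(\lambda_y-\lambda_x)$, with $J_{xy}$ satisfying (1).
- Each site has one membrane conductor, with $\partial_e=\partial_{\lambda_x}$, conductance $0<G_e(t,\xi_x)\le\gamma$, and an arbitrary current $f_e(t,\lambda_x,\xi_x)$.

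The gating state jumps at rates depending on $(t,\lambda_x,\xi_x)$, and its jumps move no charge. The probability current, including Johnson noise, is $j_e=f_ep-G_e\partial_ep$. The entropy production of a conductor is $\sigma_e=\sum_\xi\int j_e^2/(G_ep)\,d\lambda$. The bit is a fixed part of $\xi_o$, and the variables other than $\xi_o$ are jointly independent of it at time zero.

**Theorem 3 (continuous fields).** *Suppose that the coefficients are smooth with polynomial growth. Suppose also that the density $p_t$ is positive, has finite Fisher information, and is a continuously differentiable curve in Schwartz space. If the error probability is at most $\varepsilon<1/2$, the conductors alone produce entropy $\Sigma\ge c_0(1-2\varepsilon)^2\mathcal C$, where $c_0>0$ is universal.*

This covers lattice versions of the electrical and diffusive fields of [2], with nonlinear gated sources at every site. The proof is in appendix B.

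### 5.3 Long messages

**Theorem 4 (cost per bit).** *In the setting of section III, let $M$ be any finite message, with entropy $H$. Suppose there are $N$ sites, and each site other than the sender has at most $q\ge2$ states. The mutual information $I$ available to the receiver, in nats, satisfies*
$$
I\le1+\frac{C_k}{\mathcal C}\left(\Sigma\ln[qN(2+\gamma\tau)]+\frac H{\gamma\tau}\right). \tag{7}
$$

For power-law coupling, $\gamma\tau\,\mathcal C\to\infty$ as $r\to\infty$. Hence at large distance, if a fixed fraction of a long message arrives, coding can lower the cost per bit below order $\mathcal C$ by at most the logarithm in (7). The proof is in appendix C.

## VI. Outlook

The lower bounds allow any machinery within their models, but the matching construction is idealized. It uses an external clock, couplings that can be switched off, and a polylogarithmic number of initially blank registers per site. Its cost is counted up to the deadline and does not include resetting the registers. We have not shown that a membrane whose bulk conduction is always on attains the bound. The constants are not optimized, so the results concern scaling.

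The exact exponents remain open in one dimension, for $z_0<z\le1$ with $z_0=\max(0,s-d)$ when $s>3$, and for costs far below $k_BT$. Media with inertia, including the acoustic channel, lie outside our models. So do transitions whose rate depends on unboundedly many sites at once.

## VII. Methods

Here we prove Theorem 1. Constants $C$ depend only on $k$, and we may assume $\Sigma<\infty$.

### 7.1 Information carried by one reaction

For a set of sites $A$, let
$$
g=\mathbb E[M\mid\eta_A],\qquad V_t(A)=\mathbb E g^2=1-\mathbb E(M-g)^2.
$$
Then $0\le V_t\le1$, and $V_t$ increases with $A$. If $M$ can be guessed from $\eta_A$ with error at most $\varepsilon$, then $V_t(A)\ge(\mathbb E|g|)^2\ge(1-2\varepsilon)^2$.

We say that $e$ *crosses* $A$ if $S_e$ meets both $A$ and its complement. Put $\Delta_e=V_t(A\cup S_e)-V_t(A)$.

**Lemma 1.** *The function $V_t(A)$ is Lipschitz in $t$, and $\partial_tV_t(A)=\sum_eF_e$ almost everywhere. Here $F_e\le0$ unless $e$ crosses $A$, and always*
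$$
F_e\le\min\left(J_e\Delta_e,\ \sqrt{32\,\sigma_eJ_e\Delta_e}\right). \tag{8}
$$

**Proof:** Let $P^\pm(\zeta)=\mathbb P(M=\pm1,\eta_A=\zeta)$. Then $V=\sum_\zeta(P^+-P^-)^2/(P^++P^-)$. This is Lipschitz in $P^\pm$, with partial derivatives $1-(\pm1-g)^2$. States of zero probability carry no flux for almost every $t$ and can be ignored. Writing $g'=g(\eta'_A)$ and $\delta=g'-g$, the master equation gives
$$
F_e=\sum_{\eta,\eta'}K_e\psi,\qquad \psi=(M-g)^2-(M-g')^2=2(M-g)\delta-\delta^2.
$$
If $S_e$ misses $A$, then $\delta=0$.

Let $Q=\sum K_e\delta^2$. For a given outcome of the reaction, its rate and $\delta$ depend only on $\eta_{A\cup S_e}$. We may therefore replace $M$ in the last expression for $\psi$ by $g^+=\mathbb E[M\mid\eta_{A\cup S_e}]$. Since $\mathbb E(g^+-g)^2=\Delta_e$, Cauchy–Schwarz gives
$$
F_e\le2\sqrt{J_e\Delta_eQ}-Q\le J_e\Delta_e.
$$
In particular $F_e\le0$ if $S_e\subseteq A$. Also, $F_e>0$ forces $Q\le4J_e\Delta_e$.

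Next, any antisymmetric function $\psi(\eta,\eta')$ satisfies
$$
\Big(\sum K_e\psi\Big)^2\le\frac{\sigma_e}2\sum K_e\psi^2. \tag{9}
$$
To see this, write the sum as $\frac12\sum(K_e-\tilde K_e)\psi$, apply Cauchy–Schwarz with weights $K_e+\tilde K_e$, and use $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$.

Our $\psi$ is antisymmetric because $M$ is conserved, and $|\psi|\le4|\delta|$. Hence, when $F_e>0$, we have $F_e^2\le8\sigma_eQ\le32\sigma_eJ_e\Delta_e$. ∎

### 7.2 Slowing the light cone

Let $A_t$ be a random set, independent of the medium, that starts from a fixed $A_\tau$ and grows as $t$ decreases to zero. Each reaction that crosses $A_t$ adds its support to the set at rate $\theta_eJ_e$, where $\theta_e=\theta_e(t,A_t)\in(0,1]$. Further sites may be added at prescribed times. The choice $\theta_e=1$ gives the usual light cone.

**Lemma 2.** *For any such growth,*
$$
V_\tau(A_\tau)\le\mathbb P(o\in A_0)+8\int_0^\tau\sum_e\sigma_e\,
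\mathbb E\left[\frac{\mathbf 1\{e\text{ crosses }A_t,\ \theta_e<1\}}{\theta_e}\right]dt. \tag{10}
$$

**Proof:** Put $\Phi(t)=\mathbb E V_t(A_t)$. Between the prescribed times,
$$
\dot\Phi\le\mathbb E\sum_{e\text{ crossing }A_t}(F_e-\theta_eJ_e\Delta_e).
$$
By (8), a term with $\theta_e=1$ is nonpositive, and any other term is at most $8\sigma_e/\theta_e$. At the prescribed times, $\Phi$ can only jump down as $t$ increases. Finally, $V_0(A)=0$ unless $o\in A$, so $\Phi(0)\le\mathbb P(o\in A_0)$. ∎

We call the expectation in (10) the *price* of $e$.

### 7.3 Choosing the growth

The set will consist of a front closing in on the sender, preceded by a sparse cloud of sites. Let $v=r/(3\tau)$, and draw $U$ uniformly from $[r/3,2r/3]$. The *depth* of site $x$ is
$$
h_x=U+vt-|x-o|\le r.
$$
Start from $A_\tau=\{x:h_x\le0\}$, which contains every site the receiver reads. Add each other site, at the latest, when its depth reaches zero.

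For $0<h<4$ let $\ell(h)=1$. For $4\le h\le r$ let $\ell(h)$ be the power of two with $2\ell\le h<4\ell$. Put $\vartheta_\ell=\min(1,a_\ell)$, so that (3) gives
$$
\frac\ell r\,\gamma\Lambda(\ell)\tau_\ell^2\vartheta_\ell=\frac1{\mathcal C_\ell}. \tag{11}
$$
For $h_x>0$ and $y\neq x$, define
$$
\theta_{xy}=\begin{cases}\vartheta_{\ell(h_x)}, & h_y\le h_x/2,\\[2pt] \min\{1,\ v/(16\gamma h_x)\}, & h_y>h_x/2.\end{cases}
$$
Let $\theta_e$ be the minimum of $\theta_{xy}$ over $x\in S_e\setminus A_t$ and $y\in S_e\cap A_t$. In the first case $|x-y|\ge\ell(h_x)$, so those sites $y$ have total coupling at most $\Lambda(\ell(h_x))$ to $x$.

We bound the density of the cloud by
$$
\varphi(h)=24\sum_\ell\tau_\ell\vartheta_\ell\Lambda(\ell)\,\chi\!\left(\frac h{4\ell}\right),\qquad \chi(u)=\min(u^{-1},u^{-3}).
$$
This function is decreasing and, for almost every $h\in(0,r]$, satisfies
$$
-\varphi'(h)\ge\frac{\varphi(h)}h,\qquad \varphi(h/2)\le8\varphi(h),\qquad \vartheta_{\ell(h)}\Lambda(\ell(h))\le\frac{v\varphi(h)}{2h}. \tag{12}
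$$
The first two properties are inherited from $\chi$. For the third, keep only the term $\ell=\ell(h)$ and use $h<4\ell$ and $v\tau_\ell=\ell/3$.

**Lemma 3.** *Whenever $h_x>0$, the probability $P_x=\mathbb P(x\in A_t\mid U)$ is at most $\varphi(h_x)$.*

**Proof:** Let $D(t)$ be the largest value of $\max\{0,P_x-\varphi(h_x)\}$ over sites of positive depth. Splitting the sites $y$ into the two cases and using (12),
$$
-\dot P_x\le\sum_yJ_{xy}\theta_{xy}P_y
\le\frac{v\varphi(h_x)}{2h_x}+\frac{v}{16h_x}\,8\varphi(h_x)+\gamma D
\le-\frac d{dt}\varphi(h_x)+\gamma D.
$$
If $h_x>0$ at time $t$, then $h_x>0$ throughout $[t,\tau]$ and $P_x(\tau)=0$. Integration gives $D(t)\le\gamma\int_t^\tau D$, so $D=0$ by Grönwall's inequality. ∎

### 7.4 Calculating the cost

Fix $t$ and an ordered pair $(x,y)$. By Lemma 3 and (12), the mean of $\mathbf 1\{x\notin A_t,\,y\in A_t,\,\theta_{xy}<1\}/\theta_{xy}$ given $U$ is at most $\pi(h_x)$, where
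$$
\pi(h)=\frac{128\gamma h\varphi(h)}v+\frac{\mathbf 1\{a_{\ell(h)}<1\}}{a_{\ell(h)}}
$$
for $0<h\le r$, and $\pi(h)=0$ for $h\le0$. The depth $h_x$ has density at most $3/r$, and $\int_0^\infty u\chi(u)\,du=2$. Using (11),
$$
\mathbb E\,\pi(h_x)\le C\sum_\ell\frac\ell r\left(\gamma\Lambda(\ell)\tau_\ell^2\vartheta_\ell+\frac{\mathbf 1\{a_\ell<1\}}{a_\ell}\right)\le\frac{C}{\mathcal C}. \tag{13}
$$
A reaction contains fewer than $k^2$ ordered pairs. Its price, averaged over $U$, is therefore at most $C/\mathcal C$.

At time zero the sender has depth at least $r/3$. Since $\chi(u)\le u^{-3}$,
$$
\mathbb P(o\in A_0)\le\varphi(r/3)\le C\sum_\ell\Big(\frac\ell r\Big)^3\tau_\ell\vartheta_\ell\Lambda(\ell)\le\frac C{\gamma\tau\,\mathcal C}. \tag{14}
$$
Let $V$ be the value of $V_\tau$ on the sites that the receiver reads. Averaging (10) over $U$ gives
$$
V\le\frac C{\mathcal C}\left(\Sigma+\frac1{\gamma\tau}\right). \tag{15}
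$$

To remove the last term, apply Lemma 1 to the fixed set of all sites except $o$. The crossing reactions have $\sum J_e\le\gamma$ and $\Delta_e\le1$. Cauchy–Schwarz over reactions and time then gives $V^2\le32\gamma\tau\Sigma$. Multiplying (15) by $V^2\le1$ yields $V^3\le C\Sigma/\mathcal C$. Since $V\ge(1-2\varepsilon)^2$, this proves Theorem 1. ∎

## Appendix A: Attaining the Bound

Here we prove the upper bound in Theorem 2. Fix a small $\epsilon>0$ and take $r$ large. Let $B$ be the power of two in $[r^\epsilon,2r^\epsilon)$, and let $L=(\ln r)^2$. In this appendix, $\lesssim$ hides a power of $\ln r$ that depends only on $d$ and $\epsilon$.

### A.1 Setup

Sites hold registers with values in $\{0,+,-\}$, initially blank ($0$). Each register is the target of one operation and is frozen before and after it.

An *input* is a list of previously written registers at one site, or the bit $M$ itself. It is *live* if one of its entries is not blank, and its value is the first such entry. A live input catalyzes transitions of a target register between $0$ and that value. A blank input does nothing. Thus every nonblank register equals $M$.

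The joint law is a product over registers of their laws given their inputs, and nothing yet depends on a register while it is being written. Hence $\Sigma$ is the sum over registers of the mean entropy production of a two-state process. At any time each pair of sites will act on at most one register, so the rate caps can be checked one operation at a time.

### A.2 Two operations

**Slow copy.** An input writes to a neighboring site in a time $t_0\ge4L$. Let $f(t)=\tanh^2(Lt/t_0)$, and use the filling and emptying rates
$$
k_+=\frac f2+\frac{\dot f}{1-f},\qquad k_-=\frac{1-f}2.
$$
Since $\dot f=2(L/t_0)\sqrt f\,(1-f)$, both rates are at most one. If the input is live, the target is filled at time $t$ with probability $f(t)$. The entropy produced is
$$
\int_0^{t_0}\dot f\ln\left(1+\frac{2\dot f}{f(1-f)}\right)dt\le\int_0^{t_0}\frac{8L^2}{t_0^2}(1-f)\,dt\le\frac{8L}{t_0}. \tag{A1}
$$
The copy fails with probability at most $4e^{-2L}$.

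**Jump.** Inputs at $n$ sites act on targets at $m\ge2L$ other sites for a time $t_0$. Every pair uses the same constant rate $L/(nmt_0)$ for filling and for emptying.

If $n'$ inputs are live, the targets are filled independently, each with probability $f=\frac12(1-e^{-2Ln'/(nm)})\le L/m$. On average at most $L$ are filled. The rates are symmetric, so the entropy produced is the Shannon entropy of the targets given the inputs, which is at most $L\ln(em/L)$. If all inputs are live, then $f\ge L/(2m)$, and no target is filled with probability at most $e^{-L/2}$.

### A.3 One relay

**Lemma 4.** *Let $\ell\le r$ be a power of two, and suppose*
$$
t_0\ge B^{3d}\ell^{\max(0,s-d)}. \tag{A2}
$$
*An input can be transferred between any two sites of a cube of side $\ell$ in a time $\lesssim t_0$, using only that cube. A blank input causes no transitions. A live input arrives unless one of $\lesssim\ell^d$ operations fails, and the entropy produced is*
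$$
\lesssim E(\ell)\equiv\min\left(\frac{\ell^d}{t_0},\ 1+\frac{B^d\ell^s}{t_0^2}\right).
$$

**Proof:** We use recursion on $\ell$ at fixed $t_0$. Condition (A2) is inherited by smaller cubes, and $E$ is increasing.

If $\ell\le\sqrt{t_0}$, make at most $\ell$ slow copies along a path, each lasting $t_0/\ell\ge4L$. By (A1) the cost is at most $8L\ell^2/t_0$. This is $\lesssim E(\ell)$ because $d\ge2$.

Now let $\ell>\sqrt{t_0}$. Then $E(\ell)\ge1$ and $\ell\ge B^3$. Divide the cube into subcubes of side $\ell/B$, each containing $m=(\ell/B)^d\ge2L$ sites. If the source and destination share a subcube, use the routine for that subcube.

Otherwise, let $R\ge1$ be the least power of two such that
$$
n\equiv R^d\ge LB^d\ell^s/t_0.
$$
By (A2) the right side is at most $m$, so $R\le\ell/B$. We also have $n\le\ell^d$ and $n\le1+2^dLB^d\ell^s/t_0$, which give $n/t_0\lesssim E(\ell)$. The transfer has three steps.

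*Amplify.* Spread the input to every site of the dyadic cube of side $R$ that contains the source. Give each dyadic subcube a representative site, shared with one of its children, with the source representing the whole cube. For $\ell'=R,R/2,\dots,2$, the representative of each cube of side $\ell'$ transfers its input in turn to the representatives of its other $2^d-1$ children. Disjoint cubes work in parallel. Each level costs $\lesssim(n/\ell'^d)E(\ell')\le n/t_0$.

*Jump.* Let these $n$ inputs act on the $m$ sites of the destination's subcube for a time $t_0$. The rate satisfies $L/(nmt_0)\le\ell^{-d-s}$, so it respects the caps. The cost is $\lesssim1$.

*Collect.* Use the same dyadic scheme in the destination's subcube, now transferring from children to parents, with the destination as root. A parent's input lists the registers delivered by its children together with its own earlier input. At each level, the number of live transfers is at most the number of targets filled by the jump, whose mean is at most $L$. The cost is therefore $\lesssim E(\ell)$.

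Every recursive call has side at most $\ell/B$, so the depth of the recursion is at most $1+1/\epsilon$. Each level multiplies the bounds on time, cost and operations per site by at most a fixed power of $\ln r$. ∎

### A.4 Energy cost per bit

For $0<\beta\le1$, let $\ell$ be the largest power of two not exceeding $r^\beta$. Join the sender to the receiver by at most $3r/\ell$ successive transfers, each across a distance of at most $\ell/2$. Take $t_0=\tau\ell/(rB)$, where $\tau=r^z$.

For large $r$ the total time is at most $\tau$. The failure probability tends to zero, since there are polynomially many operations. For small enough $\epsilon$, condition (A2) holds provided that
$$
z+\beta-1>\beta\max(0,s-d). \tag{A3}
$$
By Lemma 4, the exponent of the total cost is at most
$$
1-\beta+\max\{0,\ (s-2)\beta+2-2z\}+(d+2)\epsilon.
$$
We choose $\beta$ as follows and then let $\epsilon\to0$.

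- If $s\le3$, or if $3<s<4$ and $z\ge s/2$, take $\beta=1$. Then (A3) holds, and the exponent is $\max(0,s-2z)=\max(0,\kappa)$.
- If $3<s<4$ and $1<z<s/2$, take $\beta=2(z-1)/(s-2)$. The left side of (A3) is $\beta s/2>\beta(s-2)$, so (A3) holds. The exponent is $1-\beta=\kappa$.

Finally, if $s\ge4$ and $z>1$, make $r$ slow copies along the axis, each lasting $\tau/r$. By (A1) they cost at most $8Lr^2/\tau$. This completes the proof of Theorem 2. ∎

## Appendix B: Continuous Fields

To prove Theorem 3, we replace the sparse cloud by weak Gaussian measurements. Keep $U$, $h_x$, $\varphi$ and $\pi$ from section VII. Fix $U$, and let $A_t=\{x:h_x\le0\}$.

An observer sees $(\lambda_y,\xi_y)$ for $y\in A_t$. For $x\notin A_t$ it sees only $Y_x=\lambda_x+Z_x/\sqrt{\varphi_x}$, where $\varphi_x=\varphi(h_x)$ and the $Z_x$ are independent standard Gaussians. Define
$$
g=\mathbb E[M\mid\text{obs}],\qquad V=\mathbb Eg^2,\qquad b_x=\operatorname{Cov}(M,\lambda_x\mid\text{obs}),\qquad\Delta_x=\mathbb Eb_x^2.
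$$
The regularity assumptions justify the integrations by parts below.

**Changing the precision.** Let $P^\pm$ be the joint densities of the observation and $M=\pm1$. Differentiating $\sum_\pm(\pm1-g)P^\pm=0$ in any direction gives
$$
\sum_\pm(\pm1-g)\,\partial P^\pm=(P^++P^-)\,\partial g. \tag{B1}
$$
As in Lemma 1, a mass-preserving change $\delta P^\pm$ changes $V$ by $-\sum_\pm\int(\pm1-g)^2\delta P^\pm$.

Increasing the noise variance $1/\varphi_x$ acts on $P^\pm$ by $\frac12\partial_{Y_x}^2$. By (B1), this changes $V$ at rate $-\mathbb E(\partial_{Y_x}g)^2$. Bayes' rule gives $\partial_{Y_x}g=\varphi_xb_x$. Hence $\partial V/\partial\varphi_x=\Delta_x$, an analogue of the identity in [17]. By (12), the changing precisions contribute at most
$$
-\sum_{x\notin A_t}\frac{v\varphi_x}{h_x}\Delta_x \tag{B2}
$$
to $\dot V$.

**Dynamics.** Gating transitions contribute nothing outside $A_t$, and at most zero inside it, as in Lemma 1. Regard $g$ as a function of the charges at fixed $Z$. A conductor contributes
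$$
F_e=2\,\mathbb E\left[\frac{j_e}p(M-g)\,\partial_eg\right]\le4\sqrt{\sigma_eQ_e},\qquad Q_e=\mathbb E[G_e(\partial_eg)^2]. \tag{B3}
$$

Suppose first that $e$ has an end in $A_t$. Then $G_e$ is known to the observer, and (B1) gives
$$
F_e=2\,\mathbb E[f_e(M-g)\partial_eg]-2Q_e.
$$
If all ends lie in $A_t$, then $f_e$ is observed and $F_e\le0$. If one end $x$ lies outside, then $\mathbb E[f_e(M-g)\mid\text{obs}]=\pm G_eb_x$, so $F_e\le2\sqrt{G_e\Delta_xQ_e}-2Q_e$. Combined with (B3), this gives (8) with $G_e\Delta_x$ in place of $J_e\Delta_e$. Therefore
$$
F_e\le\vartheta_{\ell(h_x)}G_e\Delta_x+8\sigma_e\pi(h_x).
$$
By (12), the coefficients of $\Delta_x$ from these conductors sum to at most $v\varphi_x/(2h_x)$.

Suppose next that $e$ has no end in $A_t$. Let $\bar G_e=J_{xy}$ for a bulk conductor and $\bar G_e=\gamma$ for a membrane conductor. Since $\partial_{Y_x}g=\varphi_xb_x$, eq. (B3) gives
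$$
F_e\le\sum_{x\in e}4\varphi_x\sqrt{\sigma_e\bar G_e\Delta_x}
\le\sum_{x\in e}\left(\frac{\bar G_ev\varphi_x}{4\gamma h_x}\Delta_x+\frac{16\gamma h_x\varphi_x}v\sigma_e\right).
$$
Because $\sum_{e\ni x}\bar G_e\le2\gamma$, these coefficients of $\Delta_x$ also sum to at most $v\varphi_x/(2h_x)$.

**Cost.** The terms in $\Delta_x$ are cancelled by (B2), leaving
$$
\dot V\le8\sum_e\sigma_e\sum_{x\in e}\pi(h_x).
$$
When a site leaves $A_t$ as $t$ increases, the observation becomes coarser and $V$ cannot jump up. At time zero $V=0$, since $\xi_o$ is unobserved. Integrating, averaging over $U$, and using (13) gives $(1-2\varepsilon)^2\le C\Sigma/\mathcal C$. ∎

## Appendix C: Long Messages

To prove Theorem 4, replace $V_t(A)$ by the mutual information $I_t(A)$ between $M$ and $\eta_A$, and put $\Delta_e=I_t(A\cup S_e)-I_t(A)$. The support of $p_t$ can only grow. Hence $I_t(A)$ is continuous, and locally Lipschitz away from finitely many times. Its derivative is $\sum_eF_e$, where
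$$
F_e=\sum K_e\psi,\qquad\psi=\ln\frac{\mathbb P(M\mid\eta'_A)}{\mathbb P(M\mid\eta_A)}.
$$
If $o\in A$, or if $S_e$ misses $A$, then $\psi=0$. We may therefore assume $o\notin A$.

**Kinetic bound.** Write $\psi=u_0-u_1$, where
$$
u_0=\ln\frac{\mathbb P(M\mid\eta_{A\cup S_e})}{\mathbb P(M\mid\eta_A)},\qquad
u_1=\ln\frac{\mathbb P(M\mid\eta_{A\cup S_e})}{\mathbb P(M\mid\eta'_A)}.
$$
Given $\eta_{A\cup S_e}$ and the outcome of the reaction, $e^{-u_i}$ has mean at most one. With $\omega(u)=\min(u^2,|u|)$, it follows that
$$
D_i\equiv\sum K_eu_i\ge\sum K_e(u_i-1+e^{-u_i})\ge\tfrac13\sum K_e\,\omega(u_i).
$$
The conditional mean of $u_0$ is nonnegative and averages to $\Delta_e$, so $D_0\le J_e\Delta_e$. Thus $F_e=D_0-D_1\le J_e\Delta_e$.

If $F_e>0$, then $D_1\le J_e\Delta_e$ as well. Since $\omega(\psi)\le4\omega(u_0)+4\omega(u_1)$, we then have $\sum K_e\,\omega(\psi)\le24J_e\Delta_e$.

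**Thermodynamic bound.** Suppose $F_e>0$, and let $L\ge2$. The truncation $\psi\mathbf 1\{|\psi|\le L\}$ is antisymmetric, and its square is at most $L\omega(\psi)$. By (9), it contributes at most $\sqrt{12L\sigma_eJ_e\Delta_e}$. Terms with $\psi<-L$ can be dropped.

For the remaining terms, let $W=A\setminus S_e$ and factor
$$
e^\psi=\frac{\mathbb P(M\mid\eta'_A)}{\mathbb P(M\mid\eta_W)}\cdot\frac{\mathbb P(M\mid\eta_W)}{\mathbb P(M\mid\eta_A)}.
$$
The first factor is at most $1/\mathbb P(\eta'_{A\cap S_e}\mid\eta_W)$, so it has mean at most $q^k$ under $p_t(\eta')$. The second has mean at most one under $p_t(\eta)$. Cauchy–Schwarz gives
$$
\sum\sqrt{K_e\tilde K_ee^\psi}\le J_eq^{k/2}.
$$
Consider a term with $\psi>L$. If $K_e\ge\tilde K_ee^{\psi/2}$, then
$$
K_e\psi\le4(K_e-\tilde K_e)\ln(K_e/\tilde K_e).
$$
Otherwise,
$$
K_e\psi\le\psi e^{-\psi/4}\sqrt{K_e\tilde K_ee^\psi}\le3e^{-L/8}\sqrt{K_e\tilde K_ee^\psi}.
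$$
Summing these bounds, for every $\theta\in(0,1]$,
$$
F_e\le\theta J_e\Delta_e+\frac{(3L+4)\sigma_e}\theta+3J_eq^{k/2}e^{-L/8}. \tag{C1}
$$

**Cost per bit.** Choose $L=8\ln(2+3q^{k/2}N\gamma\tau)$. The crossing reactions have $\sum J_e\le N\gamma$, so the last term of (C1), summed over them and integrated over time, is at most one.

Now repeat the proof of Lemma 2 with the growth of section 7.3. Use $F_e\le J_e\Delta_e$ when $\theta_e=1$, and (C1) otherwise. The initial term is $H\,\mathbb P(o\in A_0)$. Equations (13) and (14) then give (7). ∎
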